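# Minimax Rates for Nonlinear Source Separation and Hidden Additive Regression with Singular Design

Claude

*Autonomous unpublished manuscript*

A singular design is known to help nonparametric regression by lowering the local dimension. We show that it can also reveal hidden coordinates, and we determine how fast. The design points are iid and are recorded without error. Each is the image of $p\ge2$ independent sources under an unknown bi-Lipschitz map of Hölder smoothness $\beta>1$. The source laws are unknown, nonatomic and of full support on $[0,1]$. They obey uniform bounds with a lower mass exponent $d>1$ and a small-ball exponent $a<1$. Up to logarithms, and for large enough constants in these bounds, the minimax rate for uniform recovery of the sources is $n^{-\kappa}$, where
$$\kappa=\min\left\{\frac{\beta}{dp},\ \frac{2\beta}{d(p+1)+a(\beta-1)}\right\}.$$
This is faster than $n^{-1/2}$ when $\beta>dp/2$. For a $\beta$-smooth regression function that is additive in the hidden sources, with Gaussian errors, the minimax sup-norm rate is $n^{-\beta/\max(2\beta+d,\,dp)}$ up to logarithms. With uniform sources, no estimator in the same model beats the $p$-variate rate $n^{-\beta/(2\beta+p)}$.

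*AMS subject classifications:* 62G08; 62H25; 62C20; 28A80.

*Key words and phrases:* minimax rate; fractal design; nonlinear independent component analysis; additive model; curse of dimensionality.

## 1. INTRODUCTION

Let $(X_t,Y_t)$, $t=1,\dots,n$, be iid observations with $X_t\in\Re^q$ and
$$Y_t=m(X_t)+\varepsilon_t. \tag{1.1}$$
Lu (1999) showed, under a small-ball condition, that the rate of the Nadaraya–Watson (N-W) estimator is set by the pointwise dimension of the design. He concluded that singular designs are favorable for multivariate data. Related results are due to Bickel and Li (2007), Kpotufe (2011), and Schafgans and Zinde-Walsh (2026). In this line of work, singularity helps because small neighborhoods contain more points. A small drop in dimension therefore brings only a small gain.

We study a different benefit, which remains large when the drop in dimension is small. The first example of Lu (1999) has independent fractal regressors and an additive regression function. Suppose that such regressors are seen only after an unknown smooth change of coordinates, so that
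$$G(X)=(S_1,\dots,S_p,0,\dots,0),\qquad S_1,\dots,S_p\ \text{independent}, \tag{1.2}$$
$$m(x)=\sum_{j=1}^p m_j(G_j(x)). \tag{1.3}$$
If $G$ were known, (1.3) would be an additive model, for which univariate rates are available (Stone, 1985). For unknown $G$, the bounds for composite functions pay for estimating the multivariate inner functions from noisy responses (Schmidt-Hieber, 2020). We ask how accurately $G$ can be learned from the design alone.

This is the problem of nonlinear independent component analysis. For linear $G$, root-$n$ estimators are known (Samarov and Tsybakov, 2004; Chen and Bickel, 2006). For nonlinear $G$ and smooth source densities, the sources are not identifiable (Hyvärinen and Pajunen, 1999). The usual remedies are auxiliary variables or temporal structure (see Hyvärinen, Khemakhem, and Monti, 2023), or geometric restrictions on $G$ (Buchholz, Besserve, and Schölkopf, 2022). Jiang (2026) gives sample size bounds under a curvature assumption on the loss.

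Two papers are closest in spirit, since they exploit irregularity of the sources. Barin-Pacela *et al.* (2024) identify quantized sources from jumps of the density. Manring and Huang (2026) obtain identifiability under real analytic mixing from kinks of the density. Both results concern the population law. We know of no published minimax rate for (1.2) over a full smoothness class of maps.

Theorem 1 gives this rate, up to logarithms, for the singular sources of full support described in Section 2. Its exponent $\kappa$ increases to $2/a>2$ as $\beta\to\infty$. Theorem 2 gives the corresponding rate for (1.3) with Gaussian errors. When $2\beta\ge d(p-1)$, it is the rate for regression on a single observed source.

The exponent $\kappa$ has a simple explanation. An error of size $\delta$ in $G_1$ extends over a cell of side $h=\delta^{1/\beta}$. A sparse cell holds about $nh^{dp}$ points, and the slab with the same range of $S_1$ holds about $nh^d$. Two points of this slab agree in $S_1$ to within $\delta$ with probability about $(\delta/h)^a$, far above the value $\delta/h$ for a smooth law. These coincidences align the cell with distant parts of the slab. They are available when
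$$nh^{dp}\gtrsim1\qquad\text{and}\qquad n^2h^{d(p+1)}(\delta/h)^a\gtrsim1. \tag{1.4}$$
A similar product of two sample sizes appears in likelihood-free testing (Gerber and Polyanskiy, 2024). The difficulty here is that the reference points are themselves misaligned, and the source laws may not be estimable at resolution $\delta$. We overcome it with a step, based on the N-W estimator, that halves the error of any sufficiently accurate pilot.

Section 2 gives the assumptions, Sections 3 and 4 the theorems, and Section 5 two examples. Proofs are in the Appendix.

## 2. A GENERAL SETUP

### 2.1. *Smoothness Conditions*

Fix $q\ge p\ge2$, $\beta>1$ and $L\ge2$. The $C^\gamma$ norm of a function is the largest of the sup norms of its derivatives up to order $\lceil\gamma\rceil-1$ and the Hölder constants, with exponent $\gamma-\lceil\gamma\rceil+1$, of the derivatives of that order.

(A) The design points are iid and satisfy (1.2) with $G\in\mathscr G$. Here $\mathscr G$ consists of the diffeomorphisms of $\Re^q$ such that $|G(0)|\le L$, both $G$ and $G^{-1}$ are $L$-Lipschitz, and each $\partial_jG_i$ has $C^{\beta-1}$ norm at most $L$.

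We identify $\Re^p$ with $\Re^p\times\{0\}$ and write $K=[0,1]^p$ and $\mathscr X=G^{-1}(K)$. The set $\mathscr X$ is not assumed known.

### 2.2. *Setup for the Design Measure*

Fix $0<a<1<d$ and $D\ge1$. The law $\mu_j$ of each source is a probability measure $\lambda$ on $[0,1]$ with the following properties.

(B) For every interval $I\subset[0,1]$,
$$|I|^d/D\le\lambda(I)\le D|I|^{1/D}.$$

(C) For every interval $I\subset[0,1]$ and every $0<\eta\le1$,
$$\lambda\Big\{x\in I:\ \lambda\big[x-\eta|I|,\,x+\eta|I|\big]\ge\eta^a\lambda(I)/D\Big\}\ \ge\ \lambda(I)/D .$$

Constants $c,C>0$ depend only on $p,q,\beta,L,a,d,D$ and may change from line to line.

*Remark* 1. Condition (C) is a one-sided, uniform analogue of Lu's small-ball condition. It allows lacunarity and multifractality, and it does not require self-similarity. It forces $\lambda$ to be singular. Indeed, let $I$ shrink around a point where the distribution function has a finite positive derivative. Then $\lambda[x-\eta|I|,x+\eta|I|]=(2\eta+o(1))\lambda(I)$ uniformly in $x\in I$, which contradicts (C) for small $\eta$.

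*Remark* 2. The measures satisfying (B) and (C) form a weakly compact set. By (B), weak convergence implies uniform convergence of the distribution functions. Condition (C) then passes to the limit by the portmanteau theorem for closed sets.

### 2.3. *The Loss and Two Lemmas*

Sources can be recovered only up to their order and a monotone transformation of each. For $G'\in\mathscr G$, let $\Delta(G',G)$ be the least $\delta$ for which there is a permutation $\pi$ of $\{1,\dots,p\}$ such that, for all $x,x'\in\mathscr X$,
$$G_{\pi(i)}(x)=G_{\pi(i)}(x')\ \Longrightarrow\ |G_i'(x)-G_i'(x')|\le\delta\quad(i\le p),\qquad |G'_i(x)|\le\delta\quad(i>p).$$
The first lemma shows that a small loss puts each $G_i'(X)$, $i\le p$, within $\delta$ of a smooth monotone function of one source.

LEMMA 1. *Let $G,G'\in\mathscr G$ and $\Delta(G',G)\le\delta\le c$, with the sources labeled so that $\pi$ is the identity. Put $H=G'\circ G^{-1}$ and $h=\delta^{1/\beta}$. For $i\le p$ let $g_i$ be the restriction of $H_i$ to the $i$th axis, and for $i>p$ let $g_i=0$. Write*
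$$H_i(s)=g_i(s_i)+r_i(s).$$
*Then $|r_i|\le\delta$ on $K$. At points of $\Re^p$ within distance $h$ of $K$, the first $p$ partial derivatives of $r_i$ are bounded by $C\delta/h$. Moreover, $c\le|g_i'|\le C$ on $[-h,1+h]$ for $i\le p$.*

The second lemma is used only to start the estimator.

LEMMA 2. *Let $S_1,\dots,S_p$ be independent, with nonatomic singular laws whose support is $[0,1]$. Let $H:K\to\Re^p$ be $C^1$ and bi-Lipschitz. If $H(S)$ has independent components, then there is a permutation $\pi$ such that each $H_i$ depends only on $s_{\pi(i)}$.*

## 3. RECOVERY OF THE SOURCES

### 3.1. *The Estimator*

The procedure uses a large integer $N$, a small $\delta_0>0$ and a large $A$, all depending only on the constants of Section 2. Let $T$ be the largest integer with
$$2^{-T}\delta_0\ge n^{-\kappa}(\log n)^A.$$
Split the design points into $2T+1$ batches of size $n_1\asymp n/\log n$. Fix a sequence that is dense in $\mathscr G$ for locally uniform convergence. Call a member $G'$ of this sequence *admissible* if $|G'_l|\le n^{-\beta}$ on the first batch for all $l>p$.

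*Initial step.* On the first batch, compute the sup distance between the empirical distribution function of $(G_1'(X),\dots,G_p'(X))$ and the product of its marginals. This distance depends only on ranks. Take the first admissible minimizer as the pilot.

*Halving step.* This step is applied with $\delta=\delta_0,\delta_0/2,\dots,2^{1-T}\delta_0$. It uses the current pilot, denoted by $U$, and two fresh batches $\mathscr A$ and $\mathscr B$. Put
$$h=\delta^{1/\beta},\qquad\Lambda=\log(1/\delta),\qquad\ell=h/\Lambda^3 .$$
Let $k$ be the trapezoid function equal to $1$ on $[-3,3]$ and to $0$ outside $[-4,4]$.

Fix $i\le p$ and divide the line into blocks $B_j=[jN\delta,(j+1)N\delta)$. For $t\in\mathscr A$, let $j(t)$ be the index of the block containing $U_i(X_t)$. Let $\nu_j$ be the number of $t\in\mathscr A$ with $j(t)=j$. For $u\in\delta\mathbb Z$ define the template
$$\varphi_u(z)=\sum_{t\in\mathscr A}\frac{\omega_{j(t)}}{\nu_{j(t)}}\,k\!\left(\frac{z-U_i(X_t)}{\delta}\right),\qquad\omega_j=e^{-|jN\delta-u|/\ell}. \tag{3.1}$$
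Regress the shifted template on the other pilot coordinates by the N-W method:
$$\hat R_u(\theta,x)=\frac{\sum_{t\in\mathscr B}w_x(X_t)\,\varphi_u(U_i(X_t)-\theta)}{\sum_{t\in\mathscr B}w_x(X_t)},\qquad w_x(y)=\prod_{l\le p,\ l\ne i}e^{-|U_l(y)-U_l(x)|/\ell}. \tag{3.2}$$

Call $x\in\Re^q$ *eligible* if it is within $\ell$ of a point of batch $\mathscr B$ and $|U_l(x)|\le\delta/\Lambda$ for all $l>p$. For eligible $x,x'$, let $u$ be a point of $\delta\mathbb Z$ nearest to $U_i(x)$. Write $x\sim_ix'$ if $|U_i(x')-U_i(x)|\le\delta$ and
$$\max_{|\theta|\le2N\delta}\big|\hat R_u(\theta,x)-\hat R_u(\theta+U_i(x')-U_i(x),x')\big|\ \le\ N^{-3}\max_{|\theta|\le2N\delta}\hat R_u(\theta,x). \tag{3.3}$$
The new pilot is the first admissible $G'$ such that
$$x\sim_ix'\ \Longrightarrow\ |G_i'(x)-G_i'(x')|\le\delta/2\qquad(i\le p). \tag{3.4}$$
If there is none, keep $U$. The last pilot is the estimator $\hat G$.

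### 3.2. *Theorem*

THEOREM 1. *Let*
$$\kappa=\min\left\{\frac{\beta}{dp},\ \frac{2\beta}{d(p+1)+a(\beta-1)}\right\}.$$
*For all large $n$, uniformly over the models satisfying* (A)–(C),
$$E\,\Delta(\hat G,G)\le Cn^{-\kappa}(\log n)^A .$$
*Conversely, if $D\ge D_0(a,d)$, then for all large $n$ every $\mathscr G$-valued estimator $\tilde G$ based on $X_1,\dots,X_n$ satisfies*
$$\sup E\,\Delta(\tilde G,G)\ge cn^{-\kappa},$$
*where the supremum is over the same models. The lower bound holds even if $\mathscr X$ is known.*

The proof is in Subsections A.3 and A.4.

*Remark* 3. The two regimes meet at $a(\beta-1)=d(p-1)$. Below this smoothness, the obstacle is a cell that contains no data. Above it, the obstacle is a shortage of coincidences. One has $\kappa>1/2$ exactly when $\beta>dp/2$. The exponent does not depend on the number $q$ of recorded variables.

## 4. REGRESSION ON HIDDEN SOURCES

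We now add the responses.

(D) Equations (1.1) and (1.3) hold, and each $m_j$ has $C^\beta[0,1]$ norm at most $L$. The errors are iid standard normal and independent of the design.

Let $\mathscr R_n$ be the minimax value of $E\sup_{x\in\mathscr X}|\hat m(x)-m(x)|$ over all estimators $\hat m$ and all models satisfying (A)–(D). Let $\mathscr R_n^{\rm unif}$ be the same quantity when (B) and (C) are replaced by the assumption that every source is uniform on $[0,1]$.

THEOREM 2. *Let $D\ge D_0(a,d)$. For all large $n$,*
$$c\,n^{-\beta/\max(2\beta+d,\,dp)}\ \le\ \mathscr R_n\ \le\ C(\log n)^C\,n^{-\beta/\max(2\beta+d,\,dp)} .$$
*In contrast, $\mathscr R_n^{\rm unif}\ge cn^{-\beta/(2\beta+p)}$, even if the law of $X$ is known.*

The proof is in Subsection A.5. When $2\beta\ge d(p-1)$, the exponent is $\beta/(2\beta+d)$. The proof shows that this exponent cannot be improved even if $G$ is known and only $m_1$ is nonzero. In this range, the unknown multivariate map and the other $p-1$ components cost at most logarithmic factors.

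## 5. EXAMPLES

5.1. EXAMPLE 1 (Biased Binary Digits). Let each source be $\sum_{k\ge1}2^{-k}\xi_k$, where the $\xi_k$ are iid Bernoulli variables with success probability $\vartheta\in(0,1/2)$. Then (B) and (C) hold for large $D$, with
$$a=-\vartheta\log_2\vartheta-(1-\vartheta)\log_2(1-\vartheta),\qquad d=\log_2(1/\vartheta).$$

Condition (B) follows by comparison with dyadic intervals. For (C), split $I$ into its maximal dyadic subintervals $Q$, of which there are at most two of each length. Those with $|Q|\le\eta|I|/2$ lie within $\eta|I|$ of an end of $I$. If they carry a quarter of $\lambda(I)$, then the points near one of the two ends verify (C).

Otherwise, summing a geometric series shows that half of $\lambda(I)$ lies in intervals with $|Q|>\eta|I|/2$ and $\lambda(Q)\ge c(|Q|/|I|)^a\lambda(I)$. In such a $Q$, descend $k\ge0$ generations to cells with length in $(\eta|I|/2,\eta|I|]$. By the central limit theorem, the cells of mass at least $2^{-ka}\lambda(Q)$ carry a fraction of $\lambda(Q)$ that is bounded below uniformly in $k$. This gives (C).

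For $\vartheta=0.4$ we have $a\approx0.971$ and $d\approx1.322$. With $p=2$ and $\beta=3$, Theorem 1 gives $\kappa\approx1.016$, so the sources are recovered faster than $1/n$. With $p=10$ and $\beta=6$, the regression exponent is about $0.45$. For a fair coin it is at most $6/22\approx0.27$. Yet the bias lowers the pointwise dimension of the design only from $10$ to $9.71$.

5.2. EXAMPLE 2 (Sources with Gaps). The lower bound in (B) cannot simply be dropped. Let two sources have the middle-third Cantor law. A smooth diffeomorphism of the plane can exchange the two left first-level squares by translations while fixing the two right ones. It preserves the joint law but does not act coordinatewise, so these sources are not identifiable.

## 6. CONCLUDING REMARKS

The pointwise dimension describes only part of the statistical value of a singular design. Under (A)–(C), the fine structure of the design measure also determines the hidden coordinates, at the rate of Theorem 1.

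The logarithmic factors have not been optimized. The estimator depends on the class constants and involves a search over $\mathscr G$, and we make no claim about its computational cost. Time series data and measurement error in $X$ are not covered. Measurement error is a real restriction, because the method relies on coincidences at very small distances.

## APPENDIX: PROOFS

### A.1. *Proof of Lemma* 1

We use a standard interpolation bound. If $f$ has bounded $C^\beta$ norm and $|f|\le\delta\le1$ on $K$, then
$$|\nabla f|\le C\delta^{1-1/\beta}\quad\text{within distance }h=\delta^{1/\beta}\text{ of }K. \tag{A.1}$$
To see this, take a subcube of $K$ of side $h$. Within distance $Ch$ of it, a Taylor polynomial approximates $f$ to within $C\delta$, and its gradient approximates $\nabla f$ to within $C\delta/h$. The polynomial is $O(\delta)$ on the subcube, so equivalence of norms on polynomials bounds its gradient by $C\delta/h$. On $K$ itself the bound extends trivially to $\delta\le C$.

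The map $H$ is $L^2$-bi-Lipschitz and has bounded $C^\beta$ norm near $K$. The definition of $\Delta$ gives $|r_i|\le\delta$ on $K$, and (A.1) gives the derivative bounds. On the $i$th axis, the $i$th column of $DH$ has norm at least $L^{-2}$. Its $i$th entry is $g_i'$ and its other entries are $O(\delta/h)$. Hence $|g_i'|\ge c$. ∎

### A.2. *Proof of Lemma* 2

In this proof, constants may depend on $H$ and on the source laws. Let $\mu=\otimes\mu_l$ be the law of $S$ and $\rho=\otimes\rho_k$ the law of $H(S)$.

Every open subset of $K$ contains an open box $O$ on which each entry of $DH$ is either identically zero or bounded away from zero. Relabel the outputs so that the diagonal entries are nonzero on $O$. It suffices to show that $DH$ is diagonal there. By continuity, $DH$ then has one nonzero entry in each row and column throughout $K$, and their positions are constant because $K$ is connected.

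Draw an arrow $l\to k$ if $l\ne k$ and $\partial_lH_k\ne0$ on $O$.

*There is no directed cycle.* For a nonzero entry $(k,l)$ and $s\in O$, let $\gamma_{kl}$ be $H_k$ as a function of the $l$th coordinate, with the others fixed at $s$. Apply Lebesgue's theorem on monotone functions after changing variables by the distribution function of $\mu_l$. For $\mu$-almost every $s$, the ratio $\rho_k(\gamma_{kl}(I))/\mu_l(I)$ has a finite limit $Q_{kl}(s)$ as the interval $I\ni s_l$ shrinks.

Let $\pi$ be a permutation for which all the entries $(\pi(l),l)$ are nonzero. Let $K_r$ be the cube of radius $r$ about $s$. Then
$$\mu(K_r)\le\prod_l\rho_{\pi(l)}\big[H_{\pi(l)}(s)-Cr,\ H_{\pi(l)}(s)+Cr\big]\le\Big(\prod_lQ_{\pi(l)l}(s)+o(1)\Big)\mu(K_{C'r}).$$
If the product of limits vanishes, iteration gives $\mu(K_r)=o(r^p)$. This happens only on a $\mu$-null set. So all these limits are positive almost everywhere.

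A cycle provides such a $\pi$ other than the identity. Hence $Q_{ii}$ and $Q_{il}$ are positive almost everywhere for some $l\ne i$. By Fubini's theorem, fix the coordinates other than $s_i$ so that this holds for $\mu_i$-almost every $s_i=x$ in an interval. Comparing the two limits on the interval $\gamma_{ii}[x,x+r]$ gives
$$C_x^{-1}\psi(r/C_x)\le\mu_i[x,x+r]\le C_x\psi(C_xr),\qquad0<r<1/C_x. \tag{A.2}$$
Here $\psi(r)$ is the $\mu_l$-mass of the interval of length $r$ on a fixed side of $s_l$. The function $\psi$ does not depend on $x$.

We show that (A.2) is impossible for a nonatomic singular measure; compare the density theorem of Mattila (1979). Define $b(x,v)$ by $\mu_i[x,x+b(x,v)]=v$. Singularity gives $b(x,v)/v\to0$ as $v\to0$, for $\mu_i$-almost every $x$. By Egorov's theorem there is a compact Lebesgue-null set $F$ with $\mu_i(F)>0$ on which this convergence is uniform and $C_x\le C$. Put $b(v)=\sup_{x\in F}b(x,v)$. By (A.2), for small $v$,
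$$b(x,C^2v)\ge b(v)/C^2,\qquad x\in F. \tag{A.3}$$

Choose $v_k\to0$ such that $b(v)/v\le2b(v_k)/v_k$ for all $v\le v_k$. Let $x\in F$ be a right $\mu_i$-density point of $F$, and put $I_k=[x,x+b(x,C^2v_k)]$. The components of $I_k\setminus F$ have left endpoints in $F$ and total mass $o(v_k)$. A component of mass $v$ has length at most $b(v)\le2vb(v_k)/v_k$. Since $F$ is Lebesgue-null, $|I_k|=o(b(v_k))$. This contradicts (A.3).

*There is no arrow.* As there is no cycle, we can reorder the indices so that $H_k$ depends only on $s_1,\dots,s_k$ on $O$. Write $y=(s_1,\dots,s_{p-1})$, $H'=(H_1,\dots,H_{p-1})$ and $\gamma_y=H_p(y,\cdot)$. Let $\mu'$ and $\rho'$ be the products of the first $p-1$ factors. Choose a small box $O'$ of values of $y$, and an open interval $J$ contained in the range of every $\gamma_y$, $y\in O'$. For Borel $F\subset O'$ and $\chi\in C_c(J)$,
$$\int_F\int\chi(\gamma_y(x))\,\mu_p(dx)\,\mu'(dy)=\rho'(H'(F))\int\chi\,d\rho_p .$$
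Compare this with the same identity for one fixed nonzero $\chi_0\ge0$. By continuity and full support, for every $y\in O'$ the image of $\mu_p$ under $\gamma_y$ equals $c(y)\rho_p$ on $J$, where $c(y)$ is positive and continuous.

Suppose $\partial_lH_p\ne0$ for some $l<p$. Integrating over $y_l$ with respect to Lebesgue measure shows that $\rho_p$ is absolutely continuous on $J$. Then $\mu_p$ is absolutely continuous on an interval, which is false. Thus $H_p$ depends only on $s_p$, and $\rho'(H'(F))$ is a constant multiple of $\mu'(F)$. A constant factor does not affect the argument, so it can be repeated for $H_{p-1},\dots,H_2$. ∎

### A.3. *Proof of Theorem* 1: *Upper Bound*

"With high probability" means with probability at least $1-Cn^{-\kappa-1}$. The loss is bounded and $T\le C\log n$. It therefore suffices to prove two statements, each with high probability: the initial pilot has loss at most $\delta_0$, and a halving step turns loss at most $\delta$ into loss at most $\delta/2$.

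*Step* 1: *the initial pilot.* Put $\varrho=(\log^2n/n_1)^{1/(dp)}$. With high probability, the source vectors of the first batch are $\varrho$-dense in $K$, by (B), and their empirical distribution function is within $n^{-1/4}$ of the true one. We work on this event.

For admissible $G'$, let $\sigma=\max_{l>p}\sup_{\mathscr X}|G_l'|$. By (A.1), $\sigma\le n^{-\beta}+C\varrho\,\sigma^{1-1/\beta}$. Hence
$$\sigma\le C\varrho^\beta. \tag{A.4}$$

Almost surely there are no ties among the source values. Members of the dense sequence close enough to $G$ are therefore admissible and give the same ranks as $G$. So the minimized distance in the initial step tends to zero.

Suppose that the initial loss exceeded $\delta_0$ along some sequence of models and samples with $n\to\infty$. Pass to a subsequence along which the source laws converge weakly and the maps $G'\circ G^{-1}$ converge in $C^1(K)$. By (A.4), the limit is a bi-Lipschitz map from $K$ into $\Re^p$. It sends the limiting product law to a product law. By Remarks 1 and 2 and Lemma 2, it acts coordinatewise. The loss therefore tends to zero, a contradiction.

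*Step* 2: *preparation for a halving step.* Condition on the earlier batches, and suppose that $\Delta(U,G)\le\delta$. Relabel the sources and use the notation of Lemma 1. Below, $c$ and $C$ do not depend on $N\ge8$ or on $\delta$. Once $N$ is fixed, we take $\delta_0$ small enough that $N\delta\le\ell/\Lambda$. For $A$ large, the definition of $\kappa$ gives, at every step,
$$n_1\ell^{dp}\ge\log^3n,\qquad n_1^2\ell^{d(p+1)}(\delta/\ell)^a\ge\log^3n. \tag{A.5}$$
In particular $\varrho\le\ell$, so (A.4) gives $|U_l|\le\delta/\Lambda$ on $\mathscr X$ for $l>p$. By (A.5) and (B), every point of $\mathscr X$ is eligible with high probability.

Let $\mathscr X'$ be the set of $x$ within $\ell$ of $\mathscr X$ such that $|U_l(x)|\le\delta/\Lambda$ for $l>p$. It contains all eligible points. For $x\in\mathscr X'$, write $G(x)=(s,z)$ with $s\in\Re^p$. This point is within $L\ell$ of $K$.

We claim that $|z|\le C\delta/\Lambda$. By Lemma 1, the last $q-p$ coordinates of $H$ are $O(\delta/\Lambda)$ at $(s,0)$, as they are at $(s,z)$. The last $q-p$ rows of $DH(s,0)$ have smallest singular value at least $L^{-2}$, and their first $p$ columns are $O(\delta/h)$. The remaining square block thus has a bounded inverse. Since $DH$ is uniformly continuous, the claim follows.

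Fix $i\le p$ and put $r(x)=r_i(G(x))$. Lemma 1 now gives
$$|r(x)|\le2\delta,\qquad|r_i(s')-r(x)|\le C\delta/\Lambda\quad\text{if }s'\in K,\ |s'-s|\le h/\Lambda. \tag{A.6}$$

*Step* 3: *the template.* Let $V=g_i(S_i)$ and $Z=U_i(X)$, so that $|Z-V|\le\delta$. The law $\lambda$ of $V$ satisfies (C) and the lower bound in (B) on the interval $g_i[0,1]$, with other constants. There are polynomially many grid points $u$ within $C\ell$ of this interval, so it suffices to treat one of them. Put
$$P_j=P(Z\in B_j),\qquad o_j=1-(1-P_j)^{n_1},\qquad W=\sum_j\omega_jo_jP_j .$$
We first show that
$$W\ge c\,\ell^d\min\{1,\ n_1\ell^d(\delta/\ell)^a\}. \tag{A.7}$$
Take an interval $I\subset g_i[0,1]$ of length $\ell$ within $C\ell$ of $u$. By (B) and (C), the points $v\in I$ with $\lambda[v-\delta,v+\delta]\ge c\ell^d(\delta/\ell)^a$ have total mass at least $c\ell^d$. Suppose $B_j$ contains such a point. Then the largest of $P_{j-1},P_j,P_{j+1}$ is at least $\lambda(B_j)/3$, and also at least $c\ell^d(\delta/\ell)^a$. Each block is selected in this way at most three times, and the selected blocks have weights $\omega\ge c$. Since $o_j\ge\frac12\min(1,n_1P_j)$, (A.7) follows.

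Together with (A.5), this gives
$$n_1\ell^{d(p-1)}W\ge c\log^3n. \tag{A.8}$$
Define
$$R(\theta)=\int\varphi_u(v-\theta)\,\lambda(dv),\qquad\Psi(v)=\sum_{j:\,\nu_j>0}\omega_j1\{|v-jN\delta|\le6N\delta\}.$$
On the range $|\theta|\le4N\delta$, the function $\theta\mapsto\varphi_u(v-\theta)$ is bounded by $\Psi(v)\le13$ and has Lipschitz constant at most $\Psi(v)/\delta$. We claim that with high probability
$$\int\Psi\,d\lambda\le CW,\qquad R(0)\ge cN^{-a}W. \tag{A.9}$$

We use Chernoff's bound in the following form. A sum of independent or negatively associated variables in $[0,b]$, with total mean $M$, lies between $M/2-Cb\log n$ and $2M+Cb\log n$, except with a prescribed polynomially small probability. The indicators $1\{\nu_j>0\}$ are negatively associated (Dubhashi and Ranjan, 1998). We take $b=C\log n/n_1$, so that $b\log n=o(W)$ by (A.8).

Call a block heavy if $P_j\ge b$. With high probability, all heavy blocks have $\nu_j\ge n_1P_j/4$. Applying Chernoff's bound to the remaining blocks gives
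$$\sum_{j:\,\nu_j>0}\omega_jP_j\ge W/4,\qquad P_j/\nu_j\le b\quad\text{whenever }\nu_j>0. \tag{A.10}$$
Next,
$$\int\Psi\,d\lambda\le\sum_{|j'-j|\le7}\omega_j1\{\nu_j>0\}P_{j'},$$
and $\omega_j\le C\omega_{j'}$ in this sum. The terms with $j'$ heavy add up to at most $CW$. The remaining terms have total mean at most $CW$, because $o_jP_{j'}\le o_jP_j+o_{j'}P_{j'}$. Chernoff's bound for each value of $j'-j$ proves the first part of (A.9).

For the second part, let $f(z)=\lambda[z-3\delta,z+3\delta]$. We show that
$$P\{f(Z)\ge cN^{-a}P_j\mid Z\in B_j\}\ge c. \tag{A.11}$$
Let $I$ consist of the points of $B_j\cap g_i[0,1]$ that are farther than $\delta$ from the ends of $B_j$. If $\lambda(I)\ge P_j/2$, then (C) with $\eta=1/N$ gives (A.11). Otherwise, for one end $z_0$ of $B_j$, the event $\{Z\in B_j,\ |V-z_0|\le\delta\}$ has probability at least $P_j/4$. On this event $f(Z)\ge P_j/4$, and (A.11) holds again.

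By (3.1),
$$R(0)\ge cN^{-a}\sum_{t\in\mathscr A}\frac{\omega_{j(t)}P_{j(t)}}{\nu_{j(t)}}\,1\{f(Z_t)\ge cN^{-a}P_{j(t)}\}.$$
Given the labels $j(t)$, the summands are independent. By (A.10) and (A.11), they are bounded by $b$ and have total mean at least $cW$. Chernoff's bound completes the proof of (A.9).

*Step* 4: *the N-W profiles.* Condition on $\mathscr A$, and put $\zeta=C(1/\Lambda+1/\log n)$. We show that with high probability
$$|\hat R_u(\theta,x)-R(\theta-r(x))|\le\zeta W \tag{A.12}$$
for all $|\theta|\le3N\delta$ and all $x\in\mathscr X'$ with $|U_i(x)-u|\le2\delta$.

Let $\tilde w$ be $w_x(X)$ with each $U_l(X)$ replaced by $g_l(S_l)$. Then $w_x(X)=\tilde w\,(1+O(\delta/\ell))$, and $E\tilde w\ge c\ell^{d(p-1)}$ by (B). Since the sources are independent, $\tilde w$ is independent of $V$. Thus
$$E[\tilde w\,\varphi_u(V+r(x)-\theta)]=E\tilde w\cdot R(\theta-r(x)).$$

In (3.2), the shift is $r_i(S)$ in place of $r(x)$. On the event $|S-s|\le h/\Lambda$, (A.6) bounds the resulting change in the integrand by $C\tilde w\Psi(V)/\Lambda$. By (A.9), this has mean at most $CW E\tilde w/\Lambda$.

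Off that event, some coordinate of $S$ differs from that of $s$ by at least $ch/\Lambda=c\ell\Lambda^2$. Then either $\tilde w$ or $\Psi(V)$ is at most $Ce^{-c\Lambda^2}$. For small $\delta_0$ this is less than $WE\tilde w/\Lambda$, since $WE\tilde w\ge\delta^C$ by (A.7). Hence the ratio of expectations corresponding to (3.2) is within $CW/\Lambda$ of $R(\theta-r(x))$.

The summands in (3.2) are bounded and nonnegative. Their means are $O(WE\tilde w)$ in the numerator and of order $E\tilde w$ in the denominator. By (A.8) and Bernstein's inequality, the two averages deviate from their means by at most $CWE\tilde w/\log n$ and $CE\tilde w/\log n$, respectively. The Lipschitz constants in $(\theta,x)$ and the quantity $1/(WE\tilde w)$ are polynomially bounded in $n$. A net of polynomial size therefore makes these bounds uniform. This proves (A.12).

*Step* 5: *the comparison.* Let $x,x'$ be eligible, with $|U_i(x')-U_i(x)|\le\delta$. Put
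$$\tau=g_i(G_i(x'))-g_i(G_i(x)).$$
By (A.6), $|\tau|\le5\delta$. By (A.12), the left side of (3.3) is within $2\zeta W$ of
$$\max_{|\theta|\le2N\delta}|R(\theta-r(x))-R(\theta-r(x)+\tau)|. \tag{A.13}$$
By (A.9) and (A.12), the right side of (3.3) lies between $N^{-3}(cN^{-a}-\zeta)W$ and $CN^{-3}W$.

Suppose that $|G_i(x')-G_i(x)|>\delta/4$. Then $|\tau|\ge c\delta$, so $J=\lfloor N\delta/|\tau|\rfloor$ is of order $N$. Any point belongs to the supports of at most $C$ of the translates of one trapezoid by multiples of $\tau$. Therefore
$$\sum_{j=0}^JR(j\tau)\le C\int\Psi\,d\lambda\le CW .$$
Some term is thus at most $CW/N$, whereas $R(0)\ge cN^{-a}W$. Since $a<1$, for large $N$ two consecutive terms differ by at least $cN^{-2}W$. So (A.13) is at least $cN^{-2}W$.

Choose $N$ large, and then take $\delta_0$ small and $n$ large so that $\zeta\le N^{-5}$. Then (3.3) fails for the pair just considered, and it holds whenever $\tau=0$. We conclude that
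$$x,x'\in\mathscr X,\ G_i(x)=G_i(x')\ \Longrightarrow\ x\sim_ix',\qquad\qquad x\sim_ix'\ \Longrightarrow\ |G_i(x)-G_i(x')|\le\delta/4 .$$
By the second implication, all members of the dense sequence close enough to the relabeled $G$ satisfy (3.4), and they are admissible. By the first implication and (A.4), every admissible map satisfying (3.4) has loss at most $\delta/2$. ∎

### A.4. *Proof of Theorem* 1: *Lower Bound*

*Step* 1: *a random source law.* A *random Cantor measure* on a root interval is built as follows. Each interval of length $l$ receives two children of length $2^{-1/a}l$. They are placed independently and uniformly inside its left and right halves, and each gets half of its mass. For a root of length $l$ and mass $M$, every interval of length $r$ has mass at most $CM(r/l)^a$. Every ball of radius $r$ centered on the support has mass at least $cM\min(1,r/l)^a$.

For $k\ge2$ and $1\le j\le2^k-2$, take an independent random Cantor measure of mass $c_02^{-kd}$ on the root
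$$2^{-k}[\,j+\xi_{kj},\ j+1+\xi_{kj}\,],$$
where the $\xi_{kj}$ are independent and uniform on $[0,1]$. Call it a component of generation $k$. Since $d>1$, we can choose $c_0$ so that the sum $\lambda$ of all components is a probability measure.

Every realization satisfies (B) and (C) for $D\ge D_0(a,d)$. Indeed, an interval $I$ contains a whole root of length comparable to $|I|$, so $\lambda(I)\ge c|I|^d$. Generation $k$ gives $I$ a mass of at most
$$C|I|^d\,\psi(2^{-k}/|I|),\qquad\psi(v)=\max(v^{d-1},v^{d-a}).$$
Summing over $k$ gives $\lambda(I)\le C|I|^a$, which completes (B).

The generations with $2^{-k}\le v|I|$ contribute at most $C_1|I|^d\psi(v)$ in total. Choose $v$ so that this bound equals $\lambda(I)/2$. Then $v\ge c$, and hence $\psi(v)\le Cv^{d-a}$. At a support point of any coarser component, the ball of radius $\eta|I|$ has mass at least
$$c\,2^{-k(d-a)}(\eta|I|)^a\ge c\,\eta^a|I|^dv^{d-a}\ge c\,\eta^a\lambda(I).$$
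This proves (C).

Only components with $j2^{-k}\le h$ can meet $[0,h]$. There are at most $h2^k$ of them in generation $k$, and none unless $2^{-k}\le h$. Therefore
$$\lambda[0,h]\le Ch^d. \tag{A.14}$$

*Step* 2: *two maps.* Let $\chi:\Re^q\to[0,1]$ be smooth, with compact support in $(0,1)^p\times\Re^{q-p}$, and equal to $1$ at some point of $K$. Put $\delta=c_1h^\beta$ and
$$\Phi(x)=x+\delta\chi(x/h)\,e_1,$$
where $e_1$ is the first unit vector. For small $c_1$, both $G^0=\mathrm{id}$ and $G^1=\Phi^{-1}$ belong to $\mathscr G$, and both have $\mathscr X=K$. We claim that
$$\max\{\Delta(G',G^0),\Delta(G',G^1)\}\ge c\delta\qquad\text{for all }G'\in\mathscr G. \tag{A.15}$$

Suppose both losses are at most a small number $\epsilon$. By Lemma 1, applied at a point outside the bump, the same output $G_i'$ is matched with the first source in both cases, and $|\partial_1G_i'|\ge c$ on $K$. Choose $s\in K$ with $\chi(s/h)=1$, and $s'\in K$ outside the bump with $s_1'=s_1$. Both $G_i'(s)$ and $G_i'(s+\delta e_1)$ are within $\epsilon$ of $G_i'(s')$. Thus $c\delta\le2\epsilon$, which proves (A.15).

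*Step* 3: *total variation.* Let $\mu_1=\lambda$ be random, and let $\mu_2,\dots,\mu_p$ be fixed realizations of $\lambda$. Let $\mathbb P_0$ and $\mathbb P_1$ be the resulting mixture laws of the sample under $G^0$ and $G^1$. The second is obtained from the first by applying $\Phi$ to every point. By (A.14),
$$\|\mathbb P_0-\mathbb P_1\|\le Cnh^{dp}. \tag{A.16}$$

For a second bound, apply $\Phi$ to one point at a time. Total variation is invariant under bijections, and $\mathbb P_0$ is exchangeable. So $\|\mathbb P_0-\mathbb P_1\|$ is at most $n$ times the change caused by moving only the last point.

A draw from $\lambda$ is made by choosing a component and an infinite path in its tree, independently of the positions of the intervals. Condition on the first $n-1$ points, on their paths, and on the positions of all nodes on these paths. Call these nodes *visited*. The last point then has law $\bar\lambda\otimes\mu_2\otimes\dots\otimes\mu_p$, where $\bar\lambda$ is the conditional mean of $\lambda$.

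For a node $v$ of mass $M_v$ and length $l_v$, consider the part of $\lambda$ descended from $v$. Let $\alpha_v$ be its mean given the position of $v$. Let $\alpha_v'$ be its mean given the position of the parent of $v$, or its unconditional mean if $v$ is a root. Since $\alpha_v$ is the sum of $\alpha'$ over the two children of $v$, telescoping gives
$$\bar\lambda=\sum_{v\ \rm root}\alpha_v'+\sum_{v\ \rm visited}(\alpha_v-\alpha_v'). \tag{A.17}$$
Both series converge absolutely in total variation. Each $\alpha_v'$ is a convolution with a uniform law on an interval of length comparable to $l_v$. Hence $\alpha_v'$ and $\alpha_v$ have densities of variation at most $CM_v/l_v$.

With the other coordinates fixed, $\Phi$ acts on the first coordinate by a map $\phi$. This map is the identity outside $[0,h]$, and satisfies $|\phi(x)-x|\le\delta$ and $|\phi'-1|\le C\delta/h$. It changes a compactly supported density $f$ of variation $\mathrm{Var}(f)$ by
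$$\int|f-(f\circ\phi)\phi'|\le C\delta\,\mathrm{Var}(f).$$
A visited node in (A.17) therefore contributes at most $CM_v\min(1,\delta/l_v)$.

The roots of generation $k$, taken together, give a constant density $c_02^{k(1-d)}$ on an interval, convolved with a probability measure. The total contribution of the first sum in (A.17) is thus at most
$$C\delta\sum_{2^{-k}\le h}2^{k(1-d)}\le C\delta h^{d-1}.$$
A node is visited with probability at most $nM_v$. Summing over the components that can meet $[0,h]$ and over the depth $i$ of the node, the expected contribution of the second sum is at most
$$Cn\sum_{2^{-k}\le h}h2^k\,2^{-2kd}\sum_{i\ge0}2^{-i}\min(1,\delta2^k2^{i/a})\ \le\ Cn\sum_{2^{-k}\le h}h\,2^{k(1-2d)}(\delta2^k)^a\ \le\ Cnh^{2d}(\delta/h)^a .$$
Here we used $a<1$ and $1+a<2d$.

The other coordinates of the last point fall in $[0,h]^{p-1}$ with probability at most $Ch^{d(p-1)}$. Hence
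$$\|\mathbb P_0-\mathbb P_1\|\le Cnh^{dp}(\delta/h)+Cn^2h^{d(p+1)}(\delta/h)^a. \tag{A.18}$$

Take $h=c_2n^{-\kappa/\beta}$ with $c_2$ small. If $\kappa=\beta/(dp)$, then (A.16) is small. Otherwise the second term of (A.18) is small. Its first term is at most $C\delta/h$ if $nh^d\le1$, and at most the second term if $nh^d>1$. In every case the total variation distance is at most $1/2$ for large $n$. The two-point testing bound and (A.15) give a risk of at least $c\delta\asymp n^{-\kappa}$. ∎

### A.5. *Proof of Theorem* 2

*Upper bound.* Put $\ell=n^{-1/\max(2\beta+d,\,dp)}$. Since $d(p+1)+a(\beta-1)\le dp+(2\beta+d)$, we have $n^{-\kappa}\le\ell^\beta$. Compute $U=\hat G$ from half of the design points. By Subsection A.3, with high probability its loss is at most $\delta=C\ell^\beta(\log n)^A$. Note that $\delta/\ell\to0$.

Relabel the sources as in Lemma 1. The functions $m_j\circ g_j^{-1}$ extend to functions $f_j^0$ on $\Re$ with $C^\beta$ norm at most a constant $L_1$. On $\mathscr X$ we have $|m-\sum_jf_j^0(U_j)|\le C\delta$.

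On the other half of the sample, let $\mathscr N_{jt}$ denote the N-W average over observations $t'$ with weights proportional to $\exp(-|U_j(X_{t'})-U_j(X_t)|/\ell)$. We fit by minimizing smoothed residuals, an idea found in Nemirovski (2000). Choose $\hat f_1,\dots,\hat f_p$ of $C^\beta$ norm at most $L_1$ that minimize, to within $1/n$,
$$\max_{j,t}\Big|\mathscr N_{jt}\Big[Y-\sum_lf_l(U_l(X))\Big]\Big|.$$
Put $\hat m=\sum_l\hat f_l(U_l)$.

By (B), with high probability every interval of length $\ell$ in $[0,1]$ contains at least $cn\ell^d\ge c\ell^{-2\beta}$ values of each source. The squared normalized weights then sum to at most $C\ell^{2\beta}$. So, with high probability, all the smoothed errors are $O(\ell^\beta\sqrt{\log n})$. Define
$$z(s)=\sum_l\{\hat f_l(g_l(s_l))-m_l(s_l)\},\qquad\xi=\delta+\ell^\beta\sqrt{\log n}.$$
Comparison with $f^0$ gives $|\mathscr N_{jt}[z(S)]|\le C\xi$ for all $j$ and $t$.

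Write $z=z_0+\sum_lz_l(s_l)$ with $\int z_l\,d\mu_l=0$, and put $\epsilon=|z_0|+\sum_l\|z_l\|_\infty$. Replacing $U_j$ by $g_j(S_j)$ in the weights changes each average of $z$ by at most $C\epsilon\delta/\ell$.

The new weights depend only on the $j$th sources. Condition on these, and let $l\ne j$. Hoeffding's inequality at $n$ quantiles shows that, with high probability, the weighted empirical distribution function of $S_l$ is uniformly within $C\xi$ of the true one. Since $z_l'$ is bounded, the weighted average of $z_l$ is $O(\xi)$.

Observations whose $j$th source is farther than $\ell\log^2n$ from that of observation $t$ have total weight $o(1/n)$. By (A.1), $|z_j'|\le C\epsilon^{1-1/\beta}$. Every point of $[0,1]$ is within $\ell$ of an observed value of $S_j$. Therefore
$$\|z_0+z_j\|_\infty\le C\xi+C\epsilon\delta/\ell+C\epsilon^{1-1/\beta}\ell\log^2n .$$
Integration against $\mu_j$ gives the same bound for $|z_0|$. Summing over $j$ and solving for $\epsilon$ gives $\epsilon\le C\xi+C(\ell\log^2n)^\beta$. Finally, $\sup_{\mathscr X}|\hat m-m|\le\epsilon+C\delta$, and the error is bounded on the exceptional event. This proves the upper bound.

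*Lower bound.* Give every source a fixed law satisfying (B), (C) and (A.14).

First take $G=\mathrm{id}$ and $m_2=\dots=m_p=0$. Compare $m_1=0$ with a smooth bump of height $ch^\beta$ supported in $[0,h]$. The Kullback–Leibler divergence between the two samples is at most $Cnh^{2\beta+d}$. This gives the lower bound $cn^{-\beta/(2\beta+d)}$.

Next take $m=G_1$, and compare the maps $G^0$ and $G^1$ of Subsection A.4. The two regression functions differ by $c_1h^\beta$ in sup norm. The laws of $(X,Y)$ agree outside the event $X\in[0,h]^p$, which has probability at most $Ch^{dp}$. This gives the lower bound $cn^{-\beta/(dp)}$.

*Uniform sources.* We use a local rotation, as in Hyvärinen and Pajunen (1999). Let $x_0$ be the center of $K$. Let $\chi_1$ be a smooth function supported in $(-1,1)$ with $\chi_1(0)=1$. Let $G^1$ rotate the first two coordinates about $x_0$ through the angle $ch^{\beta-1}\chi_1(|x-x_0|^2/h^2)$.

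For small $c$ and $h$, this map belongs to $\mathscr G$ and preserves the uniform law on $K$. Under both $G=\mathrm{id}$ and $G=G^1$, the design and the sources are therefore uniform on $K$. With $m=G_1$, the two regression functions differ only on a ball of radius $h$, and their sup distance is of order $h^\beta$. The Kullback–Leibler divergence is at most $Cnh^{2\beta+p}$. Taking $h=cn^{-1/(2\beta+p)}$ completes the proof. ∎
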